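# Sharp Limits of the Two-Part MDL Principle for Independence Testing and Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when the two-part minimum description length (MDL) principle can learn everything that any method can learn. We consider i.i.d. data from an arbitrary model, and codes whose rules belong to the model and whose rule lengths do not depend on the sample size $n$. Suppose that the data are recorded to $u_n$ binary digits. Every consistently solvable testing or model selection problem is solved by some two-part code, almost surely and under every distribution in the model, if and only if $\log u_n=o(n)$. For parameters in separable metric spaces, the condition becomes $\log u_n=n^{o(1)}$, where necessity assumes that $\log\log u_n/\log n$ has a limit. For exactly observed data whose densities satisfy $E\psi(\log^+\log^+p)<\infty$, the respective conditions are that $\psi$ grows faster than linearly and faster than every power. Beyond the first threshold, there is a model in which no code tests independence consistently. Beyond the second, there is one in which no code estimates mutual information consistently. The positive results assert the existence of codes and make no claim of efficient computation.

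**Keywords:** minimum description length (MDL) principle; two-part code; mutual information; independence testing; strong consistency; histogram

## 1. Introduction

Information theory identifies probabilities with code lengths [1]. The MDL principle [2] turns this correspondence into a method of inference: describe a rule, describe the data with its help, and adopt the rule that minimizes the total length.

Suzuki [3] applied the principle to two variables $X$ and $Y$ that may be discrete or continuous. His estimator of mutual information compares description lengths on nested $2^u\times2^u$ histograms. It is designed to vanish for large $n$ exactly when $X$ and $Y$ are independent, and it searches only the depths $u\le0.5\log n$. He asked when the method performs well and whether it extends to further structural questions.

Behind these questions lies a more basic one. If a feature of a distribution can be learned by some method, can it be learned by choosing the shortest description?

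The known consistency theorems do not settle this. They show that the selected distribution approaches the true one under approximation conditions on the list of rules [4,5]. However, distributions arbitrarily close to an independent one can be dependent and can have arbitrarily large mutual information. The known counterexamples [6,7] concern particular codes or priors, and leave open whether another choice would succeed.

In this paper, we answer the question for i.i.d. data and for codes that are fixed in advance and list only members of the model. The answer depends on how much detail the observations carry, and testing and estimation have different thresholds.

| Task | $u_n$ digits observed | Exact data with $E\psi(\log^+\log^+p)<\infty$ | Fails beyond the threshold |
|---|---|---|---|
| Every solvable testing or selection problem | $\log u_n=o(n)$ | $\psi(t)/t\to\infty$ | Independence testing |
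| Every solvable estimation problem | $\log u_n=n^{o(1)}$ | $\psi(t)/t^k\to\infty$ for all $k$ | Mutual information estimation |

Each condition is necessary and sufficient. For necessity of $\log u_n=n^{o(1)}$, we assume that $\log\log u_n/\log n$ has a limit.

In particular, at depth $0.5\log n$, two-part codes learn every learnable parameter, with no assumption of densities, smoothness or continuity. They also attain any achievable common rate, up to a factor $O(\log n)$ in sample size and a factor two in error. At depth $2^{\sqrt n}$, they still solve every solvable testing problem, but in some model none of them estimates mutual information.

Section 2 gives the definitions and reviews related work. Section 3.1 constructs the codes, and Section 3.2 states the theorems and proves sufficiency. Section 4 treats independence and mutual information and prepares the counterexamples. Section 5 concludes, and the Appendix proves necessity.

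We write $\log$ for the base two logarithm and $\ln$ for the natural logarithm.

## 2. Background

### 2.1. Two-Part Codes

Let $Z_i=(X_i,Y_i)$ be i.i.d. with distribution $P$ on $[0,1)^2$. A *model* $\mathcal M$ is a nonempty set of such distributions. We consider two observation schemes.

**(H) Histograms.** Fix nondecreasing positive integers $u_n\to\infty$. In a sample of size $n$, we see the first $u_n$ binary digits of each coordinate. Every model is admitted, so distributions may be discrete, continuous, mixed or singular. Let $\lambda$ be Lebesgue measure and
$$p_n(z^n):=\prod_{i=1}^n4^{u_n}P(\text{cell of }z_i).$$
These bins are fixed, whereas those of [3] have equal frequencies.

**(E) Exact data.** Fix a nondecreasing $\psi:[0,\infty)\to[0,\infty)$. We see the sample exactly. A model is admitted if its members have densities $p$ with respect to a common probability measure $\lambda$ and
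$$E_P\,\psi(\log^+\log^+p(Z))<\infty\quad\text{for every }P\in\mathcal M .$$
Let $p_n(z^n):=\prod_ip(z_i)$.

In both schemes, $p_n$ is the density of the visible sample with respect to $\lambda^n$. All estimators and events at time $n$ depend only on that visible sample.

A *code* is a countable list of *entries* $(Q_j,w_j)$, independent of $n$, with $Q_j\in\mathcal M$, $w_j>0$ and $\sum_jw_j\le1$. Up to a term common to all entries, the description length is
$$-\log w_j-\log q_{j,n}(Z^n).\tag{1}$$
Let $\hat Q_n$ be the distribution of an entry minimizing (1), with ties broken by any measurable rule. The minimum is attained almost surely because $\sum_jw_jq_{j,n}$ is integrable. If every length is infinite, the code cannot describe the data, and we count this as an error.

A *parameter* is any map $\theta$ from $\mathcal M$ to a separable metric space with metric $d$. It is *discrete* if that space is countable and has the discrete metric. It is *estimable* if some estimators $T_n$ converge to $\theta(P)$ in probability for every $P\in\mathcal M$. A code is *consistent* for $\theta$ if $\theta(\hat Q_n)$ has this property, and *strongly consistent* if the convergence is almost sure.

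### 2.2. Mutual Information from Histograms

Write $I(P)\in[0,\infty]$ for the mutual information of $X$ and $Y$, and let $\chi(P):=1\{I(P)>0\}$. Testing independence means estimating $\chi$.

**Lemma 1.** *In either scheme, $I$ and $\chi$ are estimable in every model.*

**Proof.** Use the histogram of depth $v=\lfloor(\log n)/8\rfloor$, or depth $u_n$ if that is smaller in (H). It has at most $n^{1/4}$ cells. The $\ell^1$ distance $\Delta$ between the empirical and true cell probabilities therefore satisfies $E\Delta\le n^{-3/8}$.

Two distributions on $K$ points at $\ell^1$ distance $\Delta\le1/2$ have entropies differing by at most $\Delta\log(K/\Delta)$ [8, Theorem 17.3.3]. Hence the plug-in estimate $\hat I$ differs from the quantized mutual information by $o_P(n^{-1/4})$. The latter increases to $I(P)$ as the depth grows [9]. Thus $\hat I$ and $1\{\hat I>n^{-1/4}\}$ are consistent. □

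### 2.3. Related Work

Barron and Cover [4] proved consistency of two-part codes when the true density is on the list or, under additional conditions, is a relative entropy limit of listed densities. Zhang [5] refined the risk bounds. Poland and Hutter [10] compared MDL with Bayesian prediction over countable models. For posteriors, Schwartz [11] and Kleijn [12] give sufficient conditions on a given prior. Topological criteria for the existence of consistent tests appear in [13,14].

The closest construction is that of Ryabko [15], who showed that any predictor on a finite alphabet is matched, in asymptotic average log loss, by a countable mixture of members of the model. We borrow his device of covering samples greedily, one likelihood ratio level at a time. In our problem, the competitor to be covered consists of the code's own wrong entries, so each addition creates new obligations.

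Amplifying an estimator by a vote over blocks is standard; see [16]. The preference among entries in Theorem 3 is motivated by first-return recovery of Baire class one functions [17]. The loss in Lemma 3 is analogous to the logarithmic gap in channel simulation [18].

## 3. Consistent Two-Part Codes for Arbitrary Models

### 3.1. Proposed Construction

Fix integers $L_n\ge n$, and put
$$G_n(P):=\{|\log p_n|\le L_n\},\qquad K_n:=100n^2L_n .$$
Note that $P^n(\log p_n<-L_n)\le2^{-n}$ for every $P$.

The construction uses three ingredients:

- *Requirements* $(n,\beta)$, with $n\ge n_0$ and at most $n+1$ values of $\beta$ for each $n$. Each has a class $\mathcal M(n,\beta)\subseteq\mathcal M$.
- A *preference* $b:\mathcal M\to[0,1]$.
- A rule assigning to each entry $j$ a *rejection set* $E_j(n,\beta)$ of samples of size $n$, for every requirement.

Each entry is created for one requirement, called its *label*, together with a set $U_j$, called its *witness*. Its rejection sets may depend only on $Q_j$, the label and the witness. The aim is to prevent rejected entries from being selected.

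Start with the empty list and visit the requirements in a sequence in which each occurs infinitely often. At a visit to $(n,\beta)$, compute from the current list
$$V:=\max_jw_jq_{j,n},\qquad R:=2^{-L_n}+\sum_jw_jq_{j,n}1_{E_j(n,\beta)},\qquad H:=2^{\min\{2L_n,\lfloor\log R\rfloor+1\}},$$
with $V=0$ for the empty list. Put $U:=\{V<H\}$ and $v(P):=P^n(U\cap G_n(P))$, and proceed as follows.

1. If $v(P)\le3n^{-2}$ for all $P\in\mathcal M(n,\beta)$, do nothing.
2. Otherwise, choose $Q\in\mathcal M(n,\beta)$ at which $v+n^{-2}b$ is within $n^{-4}$ of its supremum over that class. Then $v(Q)\ge n^{-2}$.
3. On $U\cap G_n(Q)$, the integer $\lfloor\log(H/q_n)\rfloor$ takes at most $6L_n$ values, all at least $-2L_n$. Choose a value $i$ whose level set $N\subseteq U\cap G_n(Q)$ satisfies $Q^n(N)\ge1/(6n^2L_n)$. Append $(Q,2^{i+2})$, with label $(n,\beta)$ and witness $U$.

### 3.2. Properties

We first give a condition under which the construction stays within Kraft's inequality. We then derive the rate theorem and the two threshold theorems.

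**Lemma 2.** *Suppose that numbers $1\le W(n,\beta)\le e^{\sqrt n/2}$ satisfy*
$$\sum_{(n,\beta)}K_nW(n,\beta)\,Q_j^n(E_j(n,\beta))\le\tfrac12W(m,\alpha)\tag{2}$$
*for every possible entry $j$ with label $(m,\alpha)$. If $n_0$ exceeds an absolute constant, the construction yields a code with finitely many entries of each label, and the following hold.*

*(i) For $P\in\mathcal M(n,\beta)$, the probability that $G_n(P)$ occurs and that either all lengths are infinite or some minimizer $j$ has $Z^n\in E_j(n,\beta)$ is at most $4n^{-2}$.*

*(ii) If $j$ has label $(m,\alpha)$ and $P\in\mathcal M(m,\alpha)$, then*
$$P^m(U_j\cap G_m(P))\le Q_j^m(U_j)-\{b(P)-b(Q_j)\}m^{-2}+m^{-4}.$$

*(iii) The witnesses with label $(m,\alpha)$ cut out at most $7L_mk$ subsets of any $k$ points.*

**Proof.** For a fixed requirement, $V$, $R$ and $H$ never decrease as the list grows. Neither does
$$\Psi:=\int\min(V,4H)\,d\lambda^n\le8\int R\,d\lambda^n .$$
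When step 3 adds $(Q,w)$ for this requirement, we have $2V<2H<wq_n\le4H$ on $N$. Thus $\Psi$ increases by at least $wQ^n(N)/2\ge w/(12n^2L_n)$. At every stage, the entries with label $(n,\beta)$ therefore have total weight at most $K_n\int R\,d\lambda^n$.

Let $S:=\sum_jw_jW(\text{label of }j)$, which is finite at each stage. By (2),
$$S\le\sum_{(n,\beta)}K_nW(n,\beta)\Big\{2^{-L_n}+\sum_jw_jQ_j^n(E_j(n,\beta))\Big\}\le\frac14+\frac S2 ,$$
where we used $L_n2^{-L_n}\le n2^{-n}$ and took $n_0$ large. Hence $\sum_jw_j\le1/2$. Each entry with label $(n,\beta)$ has weight at least $2^{-2L_n}$, so there are finitely many.

For (i), let $V_\infty,R_\infty,H_\infty$ be the limits. A sample with $V_\infty<H_\infty$ belongs to $U$ at all sufficiently late visits, and those visits end at step 1. By Fatou's lemma,
$$P^n(\{V_\infty<H_\infty\}\cap G_n(P))\le3n^{-2}.$$
Since $\int R_\infty\,d\lambda^n\le1$, we also have
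$$P^n(\{R_\infty>2^{2L_n}\}\cap G_n(P))\le2^{-L_n}\le n^{-2}.$$
On the rest of $G_n(P)$, we have $V_\infty\ge H_\infty\ge R_\infty$. The last quantity is positive and strictly exceeds $w_jq_{j,n}$ for every rejected entry. This proves (i).

Statement (ii) follows directly from step 2.

For (iii), a point can enter $U$ only when its value of $H$ increases, which happens fewer than $3L_m$ times. Its membership thus changes at most $6L_m$ times. Along the whole construction, $k$ points display at most $6L_mk+1$ patterns. □

**Theorem 1.** *Suppose that $\log L_n=o(n)$ and that, for every $P\in\mathcal M$, the events $G_n(P)$ occur for all large $n$ almost surely. Suppose that estimators $T_a$ and numbers $r_a$ satisfy, for every $P\in\mathcal M$,*
$$P^a\{d(T_a,\theta(P))>r_a\}\le1/4\quad\text{for all large }a .$$
*Put $k_n:=\lceil8\ln(n^3K_n)\rceil=O(\log L_n)$ and $a_n:=\lfloor n/k_n\rfloor$. Then there is a code such that, for every $P\in\mathcal M$, almost surely,*
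$$d(\theta(\hat Q_n),\theta(P))\le2r_{a_n}\quad\text{for all large }n .$$

**Proof.** We have $a_n\to\infty$. Apply $T_{a_n}$ to $k_n$ disjoint blocks of the sample. Let $C_n$ be the set of $Q\in\mathcal M$ such that more than half of these estimates are within $r_{a_n}$ of $\theta(Q)$. Set $C_n=\mathcal M$ if $a_n=0$.

By Hoeffding's inequality, $Q^n(Q\notin C_n)\le e^{-k_n/8}\le1/(n^3K_n)$ for all large $n$. Therefore
$$c(Q):=\sum_nnK_nQ^n(Q\notin C_n)<\infty\quad\text{for every }Q\in\mathcal M .$$
Use one requirement for each $n$, with class $\{Q:c(Q)\le n/2\}$. Take $b=0$, $W(n)=n$ and $E_j(n)=\{Q_j\notin C_n\}$. Then (2) holds.

Each $P$ belongs to all but finitely many classes. By Lemma 2(i) and the Borel–Cantelli lemma, almost surely both $P$ and $\hat Q_n$ eventually belong to $C_n$. Their two majorities share a block, which gives the bound. □

**Theorem 2 (Testing).** *Fix scheme (H) with depths $u_n$, or scheme (E) with function $\psi$. The following are equivalent.*

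*(a) $\log u_n=o(n)$ in (H), or $\psi(t)/t\to\infty$ in (E).*

*(b) In every admitted model, every estimable discrete parameter has a strongly consistent code.*

*(c) In every admitted model, some code is consistent for testing independence.*

**Proof.** Assume (a). In (H), take $L_n=2nu_n$.

In (E), let $t_n$ be the least positive integer with $\psi(t_n)\ge n$, and take $L_n=n2^{t_n}$. Then $t_n=o(n)$. The maximum of $n$ i.i.d. integrable nonnegative variables is $o(n)$ almost surely. Hence, eventually, $\log^+\log^+p(Z_i)<t_n$ for all $i\le n$.

In both cases, the hypotheses on $L_n$ in Theorem 1 hold. Taking $r_a=1/3$ gives (b). Lemma 1 shows that (b) implies (c), and the Appendix shows that (c) implies (a). □

A general estimable parameter need not have a rate common to all distributions, so Theorem 1 does not apply to it. The preference and the witnesses are designed for this case.

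**Theorem 3 (Estimation).** *Fix scheme (H) with depths $u_n$, or scheme (E) with function $\psi$. Consider the following statements.*

*(a) $\log u_n=n^{o(1)}$ in (H), or $\psi(t)/t^k\to\infty$ for every $k$ in (E).*

*(b) In every admitted model, every estimable parameter has a strongly consistent code.*

*(c) In every admitted model, some code is consistent for mutual information.*

*Then (a) implies (b), and (b) implies (c). All three are equivalent in (E), and also in (H) if $\log\log u_n/\log n$ converges in $[0,\infty]$.*

**Proof.** Lemma 1 shows that (b) implies (c), and necessity of (a) is proved in the Appendix. We prove that (a) implies (b).

Take $L_n=2nu_n$ in (H). In (E), take $L_n=n2^{t_n}$, where $t_n$ is the least positive integer with $\psi(t_n)\ge n^6$. By (a) and Markov's inequality, for every $P\in\mathcal M$,
$$\log L_n=n^{o(1)},\qquad P^n(G_n(P)^c)\le n^{-4}\quad\text{for all large }n.\tag{3}$$

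*Step 1: the preference.* Let $T_a$ be consistent. For $s$ in a countable dense set of parameter values, rational $r>0$ and an integer $a_0\ge1$, consider
$$F=\{Q\in\mathcal M:\ Q^a(d(T_a,s)\le r)\ge1/2\text{ for all }a\ge a_0\}.$$
Membership implies $d(\theta(Q),s)\le r$. Conversely, $d(\theta(Q),s)<r$ implies membership for some $a_0$. Enumerate these sets as $F_1,F_2,\ldots$. It suffices to find a code such that
$$P\in F_i\ \Longrightarrow\ \hat Q_n\in F_i\text{ for all large }n,\text{ almost surely.}\tag{4}$$

Enumerate the events $\{d(T_a,s)\le r\}$ as $A_1,A_2,\ldots$, and write $Q(A_k)$ for the probability under the appropriate power of $Q$. By the definition of $F_l$,
$$Q\notin F_l\ \Longrightarrow\ \text{some }k\text{ satisfies }Q(A_k)<\tfrac12\le\inf_{Q'\in F_l}Q'(A_k).\tag{5}$$
Define $b(Q):=\sum_l2^{-l}1\{Q\in F_l\}$. Use the requirements $(n,\beta)$ with $\beta\in\{0,1/n,\ldots,1\}$ and $\mathcal M(n,\beta):=\{Q:b(Q)\ge\beta\}$.

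*Step 2: the numbers $W$.* By (3), $h(n):=\ln\ln\{n^2(n+1)K_n\}=o(\ln n)$. Put
$$g(t):=\sup_{n\ge3}h(n)\min\{1,t/\ln n\}.$$
Then $g$ is nondecreasing and unbounded, $g(t)/t$ is nonincreasing and tends to zero, and $g(\ln n)\ge h(n)$. Define
$$\rho_n:=\frac{\ln n}{g(\ln n)},\qquad\omega(n,\beta):=g(\ln n)\,\rho_n^{(2-\beta)/3},\qquad W(n,\beta):=\exp\big(e^{\omega(n,\beta)}\big).$$
Take $n_0$ large enough that $\rho_n>1$, and let $\varepsilon_m:=3\ln32/\ln\rho_m$, which tends to zero. Since $\omega(n,\beta)\le\rho_n^{-1/3}\ln n$, we may also assume $W(n,\beta)\le e^{\sqrt n/2}$.

The function $\omega$ is nondecreasing in $n$, and $\omega(m^{16},\beta)\le16\,\omega(m,\beta)$. Consequently,
$$n<m^{16},\quad\beta\ge\alpha+\varepsilon_m\quad\Longrightarrow\quad h(n)\le\omega(n,\beta)\le\tfrac12\omega(m,\alpha).\tag{6}$$

*Step 3: the rejection sets.* For a set $A$ of samples of size $a\le n$, let $f_n(A)$ be the fraction of the $\lfloor n/a\rfloor$ consecutive disjoint blocks that lie in $A$. An entry with distribution $Q$, label $(m,\alpha)$ and witness $U$ is rejected at $(n,\beta)$ if any of the following holds:

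- **(R1)** $n<m^{16}$ and $\beta\ge\alpha+\varepsilon_m$.
- **(R2)** $n\ge m^{16}$ and $f_n(U)<Q^m(U)-m^{-3}$.
- **(R3)** $|f_n(A_k)-Q(A_k)|>n^{-1/8}$ for some $k\le n$ such that $A_k$ involves at most $n^{1/4}$ observations.

By Hoeffding's inequality, (R2) and (R3) together have $Q^n$-probability at most $(2n+1)e^{-\sqrt n}$. By (3), they contribute at most $1/4$ to the left side of (2) when $n_0$ is large.

By (6), with $\omega=\omega(m,\alpha)$, the contribution of (R1) is at most
$$\sum_{n\ge n_0}n^{-2}\exp(2e^{\omega/2})\le\tfrac14\exp(e^\omega)$$
for large $n_0$. Thus (2) holds, and Lemma 2 supplies a code.

*Step 4: consistency.* Fix $P\in F_i$, and put $\beta_n:=\lfloor nb(P)\rfloor/n$ and $\gamma:=2^{-i-1}$. By (3), Lemma 2(i) and Borel–Cantelli, almost surely the selected entry eventually has finite length and is not rejected at $(n,\beta_n)$. It remains to show that, almost surely, all entries outside $F_i$ are simultaneously rejected for large $n$.

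Choose $m_1$ such that every $m\ge m_1$ satisfies $\varepsilon_m\le\gamma/2$, the probability bound in (3), and $\gamma m^{-2}-2m^{-4}\ge3m^{-3}$.

First, there are finitely many entries with label time below $m_1$. By (5) and the strong law of large numbers, (R3) eventually rejects each of them that lies outside $F_i$.

Second, suppose that $l\le i+1$ and $P\notin F_l$. By the same argument, (R3) eventually rejects all entries in $F_l$ at once.

Every remaining entry outside $F_i$ has a label $(m,\alpha)$ with $m\ge m_1$. Among $F_1,\ldots,F_{i+1}$, it belongs only to sets that contain $P$. Therefore
$$\alpha\le b(Q_j)\le b(P)-2^{-i}+2^{-i-1}=b(P)-\gamma .$$
If $2/\gamma\le n<m^{16}$, it is rejected by (R1).

For $n\ge m^{16}$, Lemma 2(ii) and the choice of $m_1$ give
$$P^m(U_j)\le Q_j^m(U_j)-3m^{-3}.\tag{7}$$
We now use the Vapnik–Chervonenkis inequality [19, Theorem 12.5]. For $k$ i.i.d. points and a class with shatter coefficient $S(k)$, the probability that some frequency deviates from its mean by more than $\epsilon$ is at most $8S(k)e^{-k\epsilon^2/32}$.

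Apply it to the witnesses of each label with $m\le n^{1/16}$, taking $k=\lfloor n/m\rfloor$ and $\epsilon=m^{-3}$. By Lemma 2(iii), the probability of any such deviation is at most
$$56n^2\Big(\max_{m\le n^{1/16}}L_m\Big)\exp(-n^{9/16}/64).$$
This is summable by (3). Hence, almost surely for large $n$, all these witnesses satisfy $f_n(U_j)\le P^m(U_j)+m^{-3}$. Together with (7), this shows that (R2) rejects the remaining entries, and (4) follows. □

## 4. Application to Independence Tests and Mutual Information

### 4.1. One Code for Discrete and Continuous Variables

Apply Theorem 3 to $\theta=(I,\chi)$.

**Corollary 1.** *In scheme (H), let $\log u_n=n^{o(1)}$, and let $\mathcal M$ be any model, for example the set of all distributions. There is a code such that, for every $P\in\mathcal M$, almost surely, $I(\hat Q_n)\to I(P)$ and, for all large $n$,*
$$I(\hat Q_n)=0\iff X\perp\!\!\!\perp Y .$$

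This includes infinite mutual information. The selected rule obeys every restriction that defines the model. Any countable family of further estimable parameters can be learned by the same code, using a product metric.

The sufficiency proofs use the sample space only through the bounds on $p_n$. They therefore apply in any dimension, and in (E) on any measurable space.

For example, consider finitely many countable-valued variables. Their empirical probabilities converge uniformly at rate $O_P(n^{-1/2})$, so thresholding the factorization errors at $n^{-1/4}$ decides every conditional independence. If $\psi(t)/t\to\infty$, Theorem 2 gives a code that recovers the entire conditional independence structure in any admitted model. With a continuous conditioning variable, the existence of a consistent test is itself an obstacle [14].

### 4.2. When Does Every Code Fail?

In the counterexamples, $Y$ is uniform on $[0,1)$, and $X$ is a finite binary string followed by zeros. The string begins with a *tag*, drawn independently of $Y$ from a prefix-free set. The tag identifies a *component* of one of four kinds:

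- In the *plain* component, nothing follows the tag.
- In a *copy* component of size $c$, the first $c$ digits of $Y$ follow.
- A *table* component of size $M$ has a table $z=(z_1,\ldots,z_M)$, with $z_l\in\{0,1\}^l$. It draws $l$ uniformly from $\{1,\ldots,M\}$ and appends $1^l0z_l$.
- A *noise* component of size $M$ does the same, with fresh random bits in place of $z_l$.

Each tag has one size and one kind, except that table and noise components may share a tag. The possible strings are therefore prefix-free.

For any mixture of components, $I$ is the sum, over the copy components, of probability times size. In (E), the likelihood is $\prod_iP(x_i|y_i)$ up to a factor independent of $P$. The same holds in (H) whenever all observed strings have length at most $u_n$. From now on, "likelihood" means this product.

For one observation, the average of all table components equals the noise component. A two-part code cannot average, and the next lemma shows that it loses about $\log M$ bits.

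**Lemma 3.** *Let tables $z^j$ of size $M$ have weights with $\sum_jw_j\le1$. Let $l$ be uniform on $\{1,\ldots,M\}$, and let $\zeta$ be uniform on $\{0,1\}^l$ given $l$. For $v>0$,*
$$\Pr\{z^j_l=\zeta\text{ and }w_j\ge v2^{-l}\text{ for some }j\}\le\frac2{Mv}.$$

**Proof.** The probability is at most $M^{-1}\sum_j\sum_{l:\,2^{-l}\le w_j/v}2^{-l}\le M^{-1}\sum_j2w_j/v$. □

To repeat this loss infinitely often, we build a tree of distributions. The root is the plain component. Each *round* $g=1,2,\ldots$ chooses an existing node as parent, some new tags, and then a finite set $\mathcal N_g$ of sample sizes, with
$$\min\mathcal N_g\ge400\max\mathcal N_{g-1},\qquad\mathcal N_0:=\{1\}.$$
The round creates finitely many children. Each is obtained from the parent by moving mass at most $2/\min\mathcal N_g$ from the plain component to components with the new tags. We schedule the rounds so that every node is a parent infinitely often.

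The *tree members* are the distributions $P_\sigma$ at the nodes and their limits along infinite branches. The total mass moved is at most $0.01$, and the mass moved after round $g$ is at most $0.01/\max\mathcal N_g$.

Fix a code. Call a node $\sigma$ created in round $g$ *$\delta$-bad* if, for some $n\in\mathcal N_g$, the error in estimating $\theta(P_\sigma)$ exceeds $\delta$ with $P_\sigma^n$-probability greater than $0.1$.

**Lemma 4.** *Let $\theta=I$, or let $\theta=\chi$ and suppose that the tree has no copy components. Suppose that the code is consistent at all tree members. For every node $\sigma$, finite $a>\theta(P_\sigma)$ and $\delta>0$, there is a node $\tau$, equal to or descending from $\sigma$, such that $\theta(P_\tau)<a$ and no proper descendant of $\tau$ with $\theta<a$ is $\delta$-bad.*

**Proof.** Otherwise, successive choices give a branch through infinitely many $\delta$-bad nodes with $\theta<a$. Let $P$ be its limit. The values of $\theta$ at the nodes converge to $\theta(P)\le a$. At the sample sizes of a node's round, its sample distribution is within $0.01$ of $P^n$ in total variation. Under $P$, the error thus exceeds $\delta/2$ with probability at least $0.09$ for infinitely many $n$, a contradiction. □

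## 5. Concluding Remarks

We determined when fixed two-part codes can learn everything that is learnable from i.i.d. data. The two problems studied in [3] turn out to be extremal. If codes test independence in every admitted model, they solve every solvable discrete problem. If they estimate mutual information in every admitted model, they solve every solvable estimation problem, subject in (H) to the regularity condition of Theorem 3.

The thresholds lie far above practical histogram depths. The counterexamples use specially built models and do not assert that the estimator of [3] fails.

Three questions remain open: what happens when the code may depend on $n$, what the exact estimation threshold is for irregular depths, and which models admit efficiently computable consistent codes.

## Appendix

**Proof of Theorem 2 (Necessity).** Suppose that (a) fails. In (H), there is $c\in(0,1]$ with $\log u_n\ge cn$ infinitely often. In (E), there is $C$ with $\psi(t)\le Ct$ for arbitrarily large $t$, and we put $c=1$.

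*The model.* For a node $\sigma$ of depth $h$, let $\gamma_\sigma:=c2^{-h}$. A round with parent $\sigma$ has one tag and one sample size $n$. Choose $n$ and $t$ large, with
$$\gamma_\sigma n/2\le t\le\gamma_\sigma n ,$$
and with $2^t\le u_n$ in (H), or $\psi(t)\le Ct$ in (E). Put $M:=\lfloor2^t/3\rfloor$. For each table of size $M$, create a child by moving mass $1/n$ to that table component. We take $t$ large enough that its strings have length at most $2^t$.

Under every tree member, $X$ and $Y$ are independent. Let $\lambda_0$ give mass $1/n$ to the noise component of each round, and the rest to the plain component. Add to the model the dependent distributions
$$Q_\sigma:=(1-\epsilon_\sigma)P_\sigma+\frac{\epsilon_\sigma}2\lambda_0+\frac{\epsilon_\sigma}2D_\sigma,\qquad\epsilon_\sigma:=\gamma_\sigma/8 ,$$
where $D_\sigma$ is a copy component of size one whose tag is used nowhere else.

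For (E), let $\lambda$ give weight $1/2$ to $\lambda_0$ and positive weights to all $D_\sigma$. Each $Q_\sigma$ has bounded density. A tree member has density at most $4$ on the plain component and at most $2^{M+1}$ on a table component. Its moment is at most $\psi(1)+C\sum_h2^{-h}$, so the model is admitted.

*The failure.* Suppose that a code is consistent for $\chi$. It must list each $Q_\sigma$, with some weight $w_\sigma>0$, because no other member can describe the tag of $D_\sigma$.

Fix $\sigma$ and take a late round with this parent. Choose one of its children uniformly, and draw $n$ observations from it. With probability $e^{-1}+o(1)$, exactly one observation has the new tag. Given this event, its pair $(l,\zeta)$ is distributed as in Lemma 3. Let $B$ be the likelihood of the other observations under $P_\sigma$. In (H), all observed strings are fully visible.

A tree member with positive likelihood passes through a child of this round whose table has $l$th string $\zeta$. Its likelihood is at most $B/(nM)$. Since $(1-\epsilon_\sigma)^n\ge2^{-2\epsilon_\sigma n}\ge2^{-t/2}$, the likelihood of $Q_\sigma$ is at least
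$$\frac{\epsilon_\sigma}2\,2^{-t/2}\,2^{-l}\,\frac B{nM}.$$
A correct decision therefore requires a matching entry of weight at least $v2^{-l}$, where $v:=w_\sigma\epsilon_\sigma2^{-t/2-1}$. By Lemma 3, this has probability at most $2/(Mv)$, which tends to zero along these rounds.

The error probability, averaged over the children, is thus at least $e^{-1}-o(1)$. Every node has a $1/2$-bad child, contradicting Lemma 4. □

**Proof of Theorem 3 (Necessity).** Suppose that (a) fails.

In (H), the regularity assumption gives $\log u_n\ge n^\kappa$ for some $\kappa>0$ and all large $n$. Choose an integer $r\ge\max\{2,2/\kappa\}$.

In (E), there is an integer $k\ge1$ with $\psi(t)\le t^{k+1}$ for arbitrarily large $t$. Taking $m=\lfloor\sqrt t\rfloor$ and $r=2k+4$, we find arbitrarily large integers $m$ with
$$\psi(m^2)\le m^{r-1}.\tag{8}$$

*The model.* Each round has a parent and a rational vector $(c_1,\ldots,c_{r-1})\in(0,1)^{r-1}$. Every such pair is scheduled infinitely often. The round uses $r$ new tags and the sample sizes $m,m^2,\ldots,m^r$, where $m$ is large and satisfies (8) in (E).

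For $k<r$, component $k$ of the round is a copy component of size $\lfloor c_km^k\rfloor$. Component $r$ has size $M:=\lfloor2^{m^2}/3\rfloor$. A child of *stage* $s\in\{1,\ldots,r\}$ moves mass $m^{-k}$ to component $k$ for each $k=s,\ldots,r$. For $s<r$, there is one child, and its component $r$ is noise. For $s=r$, there is one child for each table. In (H), take $m$ large enough that the strings of component $k$ have length at most $u_{m^k}$ for every $k\le r$.

Add one distribution $Q^*$. It gives mass $1/2$ to a copy component of size six with its own tag. It gives mass $m^{-k}$ to component $k$ of every round, using noise for $k=r$, and the rest to the plain component. Thus $I(Q^*)\ge3$.

For (E), take $\lambda=Q^*$. A tree member has density at most $2^M$ on a table component and at most $4$ elsewhere. By (8), its moment is at most $\psi(1)+\sum_{\text{rounds}}1/m<\infty$. The model is admitted.

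*Choice of a round.* Suppose that a code is consistent for $I$. It must list $Q^*$, with some weight $w^*>0$.

Put $a_1=\delta_1=1$, and apply Lemma 4 to the root to obtain $\tau_1$. Given $\tau_s$ with $s<r$, choose a rational $0<c_s<a_s-I(P_{\tau_s})$. Apply Lemma 4 to $\tau_s$ with
$$a_{s+1}:=a_s-c_s,\qquad\delta_{s+1}:=c_s/2$$
to obtain $\tau_{s+1}$.

Let $\sigma:=\tau_r$. Take a round with parent $\sigma$, this vector $(c_1,\ldots,c_{r-1})$, and $m$ sufficiently large. A child of stage $s$ has
$$I\le I(P_\sigma)+c_s+\cdots+c_{r-1}<a_s ,$$
so it is not $\delta_s$-bad. We say that a tree member has stage $s$ if it passes through such a child.

Draw $m^s$ observations from a child of stage $s$. Let $\mathcal E_s$ be the event that exactly one has a tag of this round, and that this observation lies in component $s$. Its probability tends to $e^{-1}$ as $m\to\infty$. Hence, with probability at least $1/4$, the event $\mathcal E_s$ occurs and the estimation error is at most $\delta_s$.

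On this intersection, **the selected entry has stage $s$**. It cannot be $Q^*$, whose mutual information is too large. Because its likelihood is positive, it has stage at most $s$. A smaller stage would make its mutual information exceed the true value by at least $c_{s-1}-1/m>\delta_s$.

*Propagation of weight.* On $\mathcal E_s$, let $B$ be the likelihood under $P_\sigma$ of the other $m^s-1$ observations. We claim that, for a constant $C$ depending only on $\sigma$ and for each $s<r$, the code contains an entry of stage $s$ with weight at least
$$w^*2^{-(C+6s)m}.\tag{9}$$

For $s<r$, a member of stage $s$ has likelihood at most $Bm^{-s}$. Choose $C\ge0$ with $Q^*\ge2^{-C}P_\sigma$. On $\mathcal E_1$, the likelihood of $Q^*$ is at least $2^{-Cm}Bm^{-1}$. Since an entry of stage one is selected with positive probability on this event, (9) holds for $s=1$.

For $s\ge2$, a member of stage $s-1$ retains at least the fraction $1-3m^{1-s}$ of the plain mass of $P_\sigma$, and all the other components of $P_\sigma$. It therefore gives the other observations likelihood at least
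$$(1-3m^{1-s})^{m^s}B\ge2^{-6m}B.\tag{10}$$
If $s<r$, its full likelihood on $\mathcal E_s$ is at least $2^{-6m}Bm^{-s}$. Comparison with the selected entry of stage $s$ proves (9) by induction.

*The failure.* Finally, choose a child of stage $r$ uniformly. On $\mathcal E_r$, the exceptional observation has a pair $(l,\zeta)$ distributed as in Lemma 3.

By (10), the entry of stage $r-1$ supplied by (9) has likelihood at least $2^{-6m}2^{-l}B/(m^rM)$. An entry of stage $r$ has likelihood at most $B/(m^rM)$, and has likelihood zero unless its table matches $\zeta$. To be selected, it needs weight at least $v2^{-l}$, where $v:=w^*2^{-(C+6r)m}$.

Such an entry is selected on $\mathcal E_r$ with probability at least $1/4$. Lemma 3 therefore gives
$$\frac14\le\frac2{Mv}=\frac{2^{1+(C+6r)m}}{w^*\lfloor2^{m^2}/3\rfloor},$$
which is false for large $m$. □

## References

1. Shannon, C.E. A mathematical theory of communication. *Bell Syst. Tech. J.* **1948**, *27*, 379–423.
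2. Rissanen, J. Modeling by shortest data description. *Automatica* **1978**, *14*, 465–471.
3. Suzuki, J. An estimator of mutual information and its application to independence testing. *Entropy* **2016**, *18*, 109.
4. Barron, A.R.; Cover, T.M. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* **1991**, *37*, 1034–1054.
5. Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Stat.* **2006**, *34*, 2180–2210.
6. Diaconis, P.; Freedman, D. On the consistency of Bayes estimates. *Ann. Stat.* **1986**, *14*, 1–26.
7. Grünwald, P.; Langford, J. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* **2007**, *66*, 119–149.
8. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley: Hoboken, NJ, USA, 2006.
9. Gray, R.M. *Entropy and Information Theory*, 2nd ed.; Springer: New York, NY, USA, 2011.
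10. Poland, J.; Hutter, M. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inf. Theory* **2005**, *51*, 3780–3795.
11. Schwartz, L. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1965**, *4*, 10–26.
12. Kleijn, B.J.K. Frequentist validity of Bayesian limits. *Ann. Stat.* **2021**, *49*, 182–202.
13. Dembo, A.; Peres, Y. A topological criterion for hypothesis testing. *Ann. Stat.* **1994**, *22*, 106–117.
14. Boeken, P.; Skapinakis, E.; Genin, K.; Mooij, J.M. Topological criteria for hypothesis testing with finite-precision measurements. **2026**, arXiv:2601.13946.
15. Ryabko, D. Universality of Bayesian mixture predictors. **2016**, arXiv:1610.08249.
16. Nobel, A.B. Hypothesis testing for families of ergodic processes. *Bernoulli* **2006**, *12*, 251–269.
17. Darji, U.B.; Evans, M.J. Recovering Baire 1 functions. *Mathematika* **1995**, *42*, 43–48.
18. Li, C.T.; El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* **2018**, *64*, 6967–6978.
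19. Devroye, L.; Györfi, L.; Lugosi, G. *A Probabilistic Theory of Pattern Recognition*; Springer: New York, NY, USA, 1996.
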